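# Uncensored Threshold Bandits, With and Without Adaptive Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Threshold Bandit* problem of Abernethy, Amin and Zhu (2016), a learner is shown one of $m$ threshold values, pulls one of $K$ arms, and is paid if the arm's sample reaches the threshold. With uncensored feedback, the known regret bounds agree with those of the classical bandit up to logarithmic factors. We ask whether these factors can be removed. If the thresholds are fixed in advance they can: the minimax regret over $T\ge K$ rounds is $\Theta(\sqrt{KT})$. If the thresholds may depend on the arm distributions and on past samples, they cannot. For $\kappa=\min\{K,m\}\ge16$ and $T\ge K^4$, the minimax regret is then $\Omega(\sqrt{KT\log\kappa/\log\log\kappa})$ and $O(\sqrt{KT\log\kappa})$. It is $\Theta(\sqrt{KT\log K})$ if in addition $m,T\ge K^{\log\log K}$. The lower bound holds even when each arm is known to have one of two given distributions. It is a black-box reduction from Ruzsa–Szemerédi graphs, whose size is the only source of the $\log\log$ factor.

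## 1 Introduction

The worst-case difficulty of the stochastic *Multi-armed Bandit* (MAB) problem is well understood. With $K$ arms and $T\ge K$ rounds, UCB (Auer et al., 2002a) has regret $O(\sqrt{KT\log T})$, and every algorithm has regret $\Omega(\sqrt{KT})$ on some Bernoulli instance (Auer et al., 2002b). The logarithm is an artifact of the algorithm: MOSS (Audibert and Bubeck, 2009) removes it by using narrower confidence intervals.

Abernethy et al. (2016) introduced the *Threshold Bandit*, in which round $t$ comes with a value $c^t$ and an arm pays when its sample is at least $c^t$. The best arm now changes from round to round. They showed that when samples are always observed, their algorithm DKWUCB still has a guarantee of the same form as that of UCB, and concluded that this uncensored problem is essentially as easy as the classical one. Balseiro et al. (2019) found the rate $\sqrt{KT}$, up to logarithmic factors, in the more general model of complete cross-learning. We know of no lower bound above order $\sqrt{KT}$ for the uncensored Threshold Bandit, so one might expect an analogue of MOSS to close the question.

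The answer depends on where the thresholds come from:

1. **Oblivious Thresholds:** The sequence is fixed before play, as when delivery deadlines are set by contract.
2. **Adaptive Thresholds:** The sequence may react to earlier outcomes, as when a customer who knows the suppliers revises her demands after each delivery.

The analysis of DKWUCB makes no distinction between the two. A distinction is known in linear contextual bandits, where Jin (2026) proved that adaptively chosen action sets increase the minimax regret. In that model, and in sleeping bandits (Kleinberg et al., 2010), the adversary may compose a new menu of actions on each round. An adversary who controls only a threshold is much weaker. It has $m$ options, all fixed in advance, and each sample informs the learner about all of them. The natural attack, which withdraws any arm that starts to look promising, would need a separate threshold for each of exponentially many sets of withdrawn arms.

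We give three results. First, a version of MOSS has regret $O(\sqrt{KT})$ for oblivious thresholds and $O(\sqrt{KT\log\min\{K,m\}})$ for adaptive ones (Theorem 1). This is a routine combination of known tools. Second, and mainly, we turn any graph with many large induced matchings into an adaptive adversary that needs few thresholds (Theorem 2). Third, a known family of such graphs shows that for $T\ge K^4$ the adaptive upper bound is tight up to the square root of an iterated logarithm, and tight up to a constant when also $m,T\ge K^{\log\log K}$ (Theorem 3). The gap-dependent guarantee of DKWUCB is unaffected. In the minimax sense, however, adaptive thresholds make the uncensored problem harder than the classical one by an unbounded factor.

## 2 A Different Perspective on Induced Matchings

We begin with a tool that does not involve bandits. Our adversary will have to name a large set, from a short public list, that avoids all members of a secret set except possibly one. The name must reveal nothing about the exception. This is an information-theoretic relative of private puncturing in cryptography (Boneh et al., 2017). We obtain it from the graphs of Ruzsa and Szemerédi (1978), which Goel et al. (2012) used to hide information in streaming lower bounds.

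An **$(\alpha,s,p)$-RS graph** consists of disjoint vertex sets $V,W$ of size $p$ and matchings $M_1,\dots,M_s$. Matching $M_\ell$ is a bijection from $V_\ell\subseteq V$ to $W_\ell\subseteq W$, with $|V_\ell|\ge\alpha p$. For $g\ne\ell$, no edge of $M_g$ may join $V_\ell$ to $W_\ell$. The next lemma is a version of the construction of Fischer et al. (2002). All logarithms are natural.

**Lemma 1.** *For $s\ge2$ and $d=\lceil16\log s\rceil$, there is a $(1/4,s,(4d)^d)$-RS graph.*

*Proof.* Two independent uniform vectors in $\{\pm1\}^d$ have inner product exceeding $d/2$ in absolute value with probability at most $2e^{-d/8}\le2/s^2$. Hence there are $x_1,\dots,x_s\in\{\pm1\}^d$ with $|\langle x_g,x_\ell\rangle|\le d/2$ for all $g\neq\ell$.

Let $V,W$ be copies of $\mathbb Z_{4d}^d$. Define $V_\ell$ by $\langle z,x_\ell\rangle\in[0,d)$ and $W_\ell$ by $\langle z,x_\ell\rangle\in[2d,3d)$, both modulo $4d$. Each has density $1/4$, and $M_\ell(z)=z+2x_\ell$ is a bijection between them. If $z\in V_\ell$ and $g\ne\ell$, then $\langle z+2x_g,x_\ell\rangle\in[-d,2d)$ modulo $4d$, so $z+2x_g\notin W_\ell$. $\square$

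Now fix any $(\alpha,s,p)$-RS graph. A *secret* is an element $z\in V\cup W$, and it *covers* the index $\ell$ if
$$z\in S_\ell:=V_\ell\cup(W\setminus W_\ell).$$
Let $\pi_\ell:S_\ell\to W$ be the bijection that equals $M_\ell$ on $V_\ell$ and the identity elsewhere. Since $|S_\ell|=p$, a uniform secret covers $\ell$ with probability $1/2$.

A *key* is an element $y\in W\cup\{\bot\}$, and it *shows* $\ell$ if $y\in W_\ell$. Let $\rho$ be the distribution with mass $3/4$ on $\bot$ and mass $1/(4p)$ on each element of $W$. A key drawn from $\rho$ shows any given index with probability at least $\alpha/4$.

Let $J$ be a finite set whose elements $i$ carry indices $\ell(i)\in[s]$. Let $\mu$ be a measure on $J$ of total mass $|\mu|\le1/4$, and let $\mu[z]$ be the mass of the elements whose indices $z$ covers. Call $(z,Y)$ *valid* if $Y=\emptyset$, or if $Y\in J$ and $z$ covers $\ell(Y)$. For a valid pair define
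$$
\mathrm{KEY}_\mu(z,Y)=\begin{cases}
\pi_{\ell(Y)}(z)&\text{with probability }\frac14,\text{ if }Y\ne\emptyset;\\
z&\text{with probability }\frac{1-|\mu|}{2-4\mu[z]},\text{ if }Y=\emptyset\text{ and }z\in W;\\
\bot&\text{otherwise.}
\end{cases}
$$

**Lemma 2.** *Let $y=\mathrm{KEY}_\mu(z,Y)$.*

*(a) For every valid pair, if $z$ covers $\ell$ and $y$ shows $\ell$, then $Y\neq\emptyset$ and $\ell=\ell(Y)$.*

*(b) Suppose $z$ is uniform and $\Pr(Y=i\mid z)=2\mu(i)\,\mathbb I[z\text{ covers }\ell(i)]$ for all $i\in J$. Then $\Pr(Y=i)=\mu(i)$, the key $y$ has law $\rho$, and $y$ is independent of $Y$.*

*Proof.* (a) If $z\in W$, then $y\in\{z,\bot\}$, and neither key shows an index covered by $z$. If $z\in V$ and $y\ne\bot$, then $(z,y)$ is an edge of $M_{\ell(Y)}$. It joins $V_\ell$ to $W_\ell$ only if $\ell=\ell(Y)$.

(b) Averaging over $z$ gives $\Pr(Y=i)=\mu(i)$. Given $Y=i$, the secret is uniform on $S_{\ell(i)}$, so $y$ has law $\rho$. For each $y_0\in W$,
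$$\Pr(Y=\emptyset,\,y=y_0)=\frac1{2p}\,(1-2\mu[y_0])\,\frac{1-|\mu|}{2-4\mu[y_0]}=\frac{\Pr(Y=\emptyset)}{4p}.$$
So $y$ also has law $\rho$ given $Y=\emptyset$. $\square$

## 3 The Threshold Bandits Model

There are $K\ge2$ arms, $m\ge2$ threshold values and a known horizon $T\ge K$. Arm $i$ produces i.i.d. samples with survival function $F_i(j)=\Pr(X\ge j)$, independently of the other arms. On round $t$ the learner sees $c^t\in[m]$, pulls an arm $I^t$ and observes its sample. Ties between arms are allowed, and
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big(\max_iF_i(c^t)-F_{I^t}(c^t)\Big).$$

An *environment* consists of $F_1,\dots,F_K$ together with one of the following.

1. **Oblivious Thresholds:** a fixed sequence $c^1,\dots,c^T$.
2. **Adaptive Thresholds:** a rule that computes $c^t$ from the arms pulled and the samples observed before round $t$.

The rule is chosen together with the distributions, so it may depend on them, as in Jin (2026). It sees neither the current action nor any unobserved sample. Write $\mathcal R^{\rm obl}$ and $\mathcal R^{\rm ad}$ for the infimum over randomized learners of the supremum of the regret over environments of each kind. A constant threshold gives the Bernoulli MAB, so $\mathcal R^{\rm ad}\ge\mathcal R^{\rm obl}=\Omega(\sqrt{KT})$.

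Thresholds can imitate a fixed list of menus. Given nonempty sets $A_1,\dots,A_{m_0}\subseteq[K]$ with $m_0\le m$, and given $|\theta|\le1/8$, let $P_i^\theta$ be the law on $\{0,\dots,m_0\}$ with survival function
$$F_i^\theta(j)=\frac34-\frac{j-1+\mathbb I[i\notin A_j]}{4m_0}+\theta,\qquad j\in[m_0].\tag{1}$$
This function is nonincreasing in $j$. We call $A_j$ the *menu* of threshold $j$.

**Lemma 3.** *(a) We have $dP_i^\theta/dP_i^0=1+\theta\psi_i$, where $|\psi_i|\le4$ and $\psi_i$ has mean zero under $P_i^0$. Both $\mathrm{KL}(P_i^\theta\|P_i^0)$ and $\mathrm{KL}(P_i^0\|P_i^\theta)$ are at most $8\theta^2$.*

*(b) Let $0<\Delta\le1/(8m_0)$. Give some arms, called good, the law $P_i^\Delta$, and give the rest $P_i^0$. A pull off the menu has regret at least $1/(8m_0)$. If the menu contains exactly one good arm, a pull of any other arm has regret at least $\Delta$.*

*Proof.* The parameter moves mass $\theta$ from $0$ to $m_0$. Both atoms have mass at least $1/4$ under $P_i^0$, which gives the stated form of the density, with $\mathbb E\psi_i^2\le8$. The divergence bounds follow from $\log(1+x)\le x$ and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Part (b) follows from (1), because $1/(4m_0)-\Delta\ge1/(8m_0)\ge\Delta$. $\square$

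## 4 DKWMOSS: A Minimax Version of DKWUCB

Let $\hat F_{i,n}$ be the empirical survival function of the first $n$ samples of arm $i$. Let $n_i^t$ be the largest power of two not exceeding the number of pulls of $i$ before round $t$. For a parameter $\kappa\ge1$, put
$$h=\frac{\kappa T}{K},\qquad\varsigma(n)=\sqrt{\frac{\max\{0,\log(h/n)\}}{n}}.$$

**DKWMOSS Algorithm:** pull each arm once, then play $I^t\in\arg\max_i\{\hat F_{i,n_i^t}(c^t)+\varsigma(n_i^t)\}$.

**Theorem 1.** *With $\kappa=1$, DKWMOSS has regret $O(\sqrt{KT})$ against oblivious thresholds. With $\kappa=\min\{K,m\}$, it has regret $O(\sqrt{KT\log\kappa})$ against adaptive thresholds.*

The proof is in the appendix. The two tunings differ because narrow intervals leave some arms underestimated. An oblivious sequence meets such an arm only by chance, whereas an adaptive rule can look for a threshold at which it is optimal. A learner might hope to read that choice of threshold as a warning and repair its mistake. We next construct an adversary whose choices give almost no such warning.

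## 5 A Ruzsa–Szemerédi Based Adversary

**Theorem 2.** *Let $L\ge1$ be an integer, suppose an $(\alpha,16^L,p)$-RS graph exists, and put $m_0=64^Lp$. If*
$$m\ge m_0,\qquad K\ge2^{12L}/\alpha,\qquad T\ge2^{19}\alpha^{-2}m_0^2L^3K^3,$$
*then $\mathcal R^{\rm ad}\ge2^{-22}\alpha^3\sqrt{LKT}$. This holds even if each arm is known to have one of two given distributions.*

The adversary keeps at most one good arm, its *token*, on the menu, and discards the token when its samples become too favorable. Surviving tokens are passed up a tree of depth $L$, so that the learner must search the same arms $L$ times. Lemma 2 keeps the many discarded good arms off later menus. Discarding a token changes the menu visibly, so the adversary also raises false alarms at a calibrated rate.

Set
$$\lambda=\frac{\alpha}{32},\qquad n=\Big\lfloor\frac{K-1}{2L16^L}\Big\rfloor,\qquad\tau=\Big\lfloor\frac{T}{L16^L}\Big\rfloor,$$
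$$K_0=2L16^Ln,\qquad T_0=L16^L\tau,\qquad\Delta=\frac\lambda7\sqrt{\frac{LK_0}{T_0}}.$$
The hypotheses give $K/2\le K_0<K$, $T_0\ge T/2$ and, using $16^L\ge16L^3$, also $n\ge2L^216^L/\alpha$. Consequently
$$n^2\ge LK_0,\qquad16\lambda n\ge1,\qquad T_0\ge\frac{144m_0^2(LK_0)^3}{\lambda^2},\qquad\Delta\le\frac1{8m_0}.\tag{2}$$

### 5.1 The Public Process

Take the complete $16$-ary tree with leaves at level $0$ and root at level $L$. Identify its leaves with the indices of the RS graph. Each leaf holds $n$ arms of each of $2L$ *colors*. These $K_0$ arms are *regular*, and $\ell(i)$ denotes the leaf of a regular arm $i$. The remaining arms are *spare*. A node at level $r$ has $b_r=16^rn$ arms of each color below it.

For an internal node $v$, a key $y$ and a set $\mathcal C$ of colors, define the menu
$$A(v,y,\mathcal C)=\{\text{spare arms}\}\cup\{i\text{ below }v:\ y\text{ shows }\ell(i),\ \mathrm{color}(i)\in\mathcal C\}.$$
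There are at most $\frac{16^L}{15}(p+1)4^L\le m_0$ menus. List them as $A_1,\dots,A_{m_0}$, with repetitions if needed, and define $P_i^\theta$ by (1). The learner may know all of this.

Play has $L$ *phases*. Phase $r$ visits the nodes of level $r$ in a fixed order and spends an *episode* of $16^r\tau$ rounds at each. This takes $T_0$ rounds. Later rounds use threshold $1$ and can only add regret. Each regular arm has a weight $w_i\in(0,1]$, initially $1$.

1. **Start of the episode at $v$.** Set $w_i\leftarrow\min\{1,2w_i\}$ for every $i$ below $v$. A key $y_v$ is announced. Set $\mathcal C$ to the set of colors not yet retired.
2. **Each round.** Present the threshold of $A(v,y_v,\mathcal C)$. If the learner pulls a regular arm $i$ on the menu and observes $x$, put
$$\xi=\Delta\psi_i(x),\qquad w'=w_i(1+\xi),\qquad\omega=(w'-1)_+,\qquad q=2\lambda\omega/b_r,$$
and set $w_i\leftarrow w'-\omega$. An *alarm bit* is then announced. If it is $1$, the color of $i$ is deleted from $\mathcal C$. Other pulls change nothing.
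3. **End of phase $r$.** A new color $\sigma(r)$ is announced and retired permanently.

The *public history* consists of all actions, samples and announcements so far. It determines the weights and everything the learner has seen. Define its *null law* as follows: samples come from $P_i^0$, keys come from $\rho$, each alarm bit is $1$ with probability $q$, and each retired color is uniform among those remaining.

**Lemma 4.** *Let $B^t$ be the total weight of the regular arms on the menu at the start of round $t$, and let $r(t)$ be the phase of that round. Under the null law, for every learner,*
$$\frac1{T_0}\sum_{t=1}^{T_0}\frac{\mathbb E B^t-1}{Lb_{r(t)}}\ge\lambda.$$

The proof, a potential argument, is in the appendix.

### 5.2 The Hidden Process

Before play the adversary draws, independently:

- a uniform injection $\sigma:[L]\to[2L]$;
- a uniform secret $z_v$ for each internal node $v$;
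- a fair bit $\beta_u$ for each node $u$ other than the root, whose bit is $0$.

These determine *eligible sets* $J_u$ from the root downward. If $\beta_u=0$ and $u$ has level $r\ge1$, then $J_u$ consists of the arms below $u$ of color $\sigma(r)$. If $\beta_u=0$ and $u$ is a leaf, then $J_u$ is empty. If $\beta_u=1$ and $u$ has parent $v$, then
$$J_u=\{i\in J_v:\ i\text{ is below }u,\ z_v\text{ covers }\ell(i)\}.$$
For $u$ at level $r$, define from the current weights
$$\mu_u(i)=\frac{\lambda w_i}{b_r}\,\mathbb I[i\in J_u].$$
All arms of $J_u$ have the same color, so $|\mu_u|\le\lambda$. Write $\mu_u(\emptyset)=1-|\mu_u|$.

Each leaf $u$ independently draws a token $Y_u\in J_u\cup\{\emptyset\}$ from $\mu_u$. **The good arms are exactly these initial tokens.** They have law $P_i^\Delta$, and all other arms have law $P_i^0$, for the entire game. The adversary makes its announcements by the following rules.

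**Choosing a token and a key.** At the start of the episode at $v$, evaluate $\mu_u$ for each child $u$ *before* the weights are doubled, and evaluate $\mu_v$ *after*. Put $\nu(i)=4\mu_v(i)$ if $i\in J_u$ for a child $u$ with $\beta_u=1$, and $\nu(i)=0$ otherwise. Since $b_r=16b_{r-1}$, we have $\nu\le\mu_u/2$ on each $J_u$, and $|\nu|\le4\lambda\le1/2$.

Scan the children in a fixed order. If nothing has been chosen yet and $Y_u=i\ne\emptyset$, choose $Y_v=i$ with probability
$$\frac{\nu(i)}{\mu_u(i)(1-\nu_{<u})}\le1,\tag{3}$$
where $\nu_{<u}$ is the $\nu$-mass below the earlier children. This is the acceptance rule familiar from online contention resolution; compare Alaei (2014). If nothing is chosen, set $Y_v=\emptyset$. The pair $(z_v,Y_v)$ is valid, and the adversary announces $y_v=\mathrm{KEY}_{\mu_v}(z_v,Y_v)$.

**Discarding a token and raising alarms.** Suppose a regular arm $i$ on the menu is pulled. If $Y_v=i$, discard the token, setting $Y_v=\emptyset$, with probability $\omega/w'$. With $\mu_v$ evaluated before the pull, put
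$$a=\mu_v(\emptyset)-\xi\mu_v(i)\ge\tfrac12,\qquad\zeta=\frac{\lambda\omega}{b_r}\,\mathbb I[i\in J_v]\le\frac q2.$$
Raise the alarm with probability
$$
\begin{cases}
q&\text{if there is still a token;}\\
1&\text{if the token was just discarded;}\\
q-\zeta(1-q)/a&\text{if there was no token before the pull.}
\end{cases}\tag{4}
$$
The last value lies in $[0,q]$, so the rules are well defined on every sample path.

**Lemma 5.** *On every round of the episode at $v$, an arm on the menu is good if and only if it is the current token $Y_v$.*

*Proof.* Tokens are passed up from the leaves, so they are good. Conversely, let $i$ be a good arm on the menu in phase $r$. Walk upward from $\ell(i)$ to the first node whose bit is $0$, and let $R$ be its level. Since $i\in J_{\ell(i)}$, we have $R\ge1$, the color of $i$ is $\sigma(R)$, and the secrets at levels $1,\dots,R$ of this path all cover $\ell(i)$.

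The color of $i$ has not been retired, so $R\ge r$ and $z_v$ covers $\ell(i)$. By Lemma 2(a), the token chosen at the start of the episode lies in the leaf $\ell(i)$. A leaf holds at most one good arm, so that token is $i$. It has not been discarded, because the alarm would have removed its color. $\square$

Fix a learner, and let $\mathbb P$ be the law of the whole process up to round $T_0$. We compare it with an auxiliary law $\mathbb Q$, which has the same rules for both players but draws samples differently. Under $\mathbb Q$, spare arms and arms off the menu produce samples from $P_i^0$. A regular arm $i$ on the menu produces a sample from $P_i^\theta$, where
$$
\theta=\begin{cases}
\Delta&\text{if }Y_v=i;\\
0&\text{if }Y_v\text{ is another arm;}\\
-\Delta\mu_v(i)/\mu_v(\emptyset)&\text{if }Y_v=\emptyset.
\end{cases}\tag{5}
$$
The small correction in the last case makes the concealment exact.

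**Lemma 6.** *Under $\mathbb Q$ the public history has the null law. Moreover, let $H$ be the public history at the start of a round $t$ in the episode at a node $v$ of level $r$. For every regular arm $i$ on the menu,*
$$\mathbb Q(Y_v=i\mid H,I^t)\ge\frac{\lambda w_i}{4Lb_r}.$$

The proof is in the appendix.

*Proof of Theorem 2.* Let $D$ be the fraction of the first $T_0$ rounds on which the token is on the menu and the learner pulls another arm. Excluding the pulled arm removes weight at most $1$, so Lemmas 4 and 6 give
$$\mathbb E_{\mathbb Q}D\ge\lambda^2/4.$$
By Lemmas 3(b) and 5, the regret under $\mathbb P$ is at least $\Delta T_0\,\mathbb E_{\mathbb P}D$.

We claim that this regret is at least $\lambda^2\Delta T_0/8$. We may assume that it is at most $\Delta T_0$. By Lemma 3(b), the expected number of pulls off the menu is then at most $8m_0\Delta T_0$.

Apply the chain rule for divergence to the whole process, including the hidden variables. Only the samples contribute. By Lemma 5, their conditional laws under $\mathbb P$ and $\mathbb Q$ can differ in just two cases:

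- A pull off the menu contributes at most $8\Delta^2$.
- A pull of a regular arm on the menu when $Y_v=\emptyset$ contributes at most $8(2\lambda\Delta/b_r)^2\le\lambda^2\Delta^2/(8n^2)$.

Using (2) and the value of $\Delta$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le64m_0\Delta^3T_0+\frac{\lambda^2\Delta^2T_0}{8n^2}\le\frac{64\lambda^4}{343\cdot12}+\frac{\lambda^4}{392}\le\frac{\lambda^4}{32}.$$
Since $D\in[0,1]$, Pinsker's inequality gives $\mathbb E_{\mathbb P}D\ge\lambda^2/4-\lambda^2/8$, which proves the claim. The regret is therefore at least
$$\frac{\lambda^2}{8}\Delta T_0=\frac{\lambda^3}{56}\sqrt{LK_0T_0}\ge2^{-22}\alpha^3\sqrt{LKT}.$$

Finally, all of the adversary's random choices can be generated from a seed drawn before play. Fixing the seed fixes the good arms and a deterministic adaptive rule. Some seed gives regret at least the average. $\square$

### 5.3 Oblivious vs. Adaptive Setting

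**Theorem 3.** *For $T\ge K\geq 2$ we have $\mathcal R^{\rm obl}=\Theta(\sqrt{KT})$. Suppose further that $\kappa=\min\{K,m\}\ge16$ and $T\ge K^4$, and put $M=\min\{m,T\}$. There are universal constants $c,C>0$ such that*
$$c\sqrt{KT\min\Big\{\log K,\ \frac{\log M}{\log\log M}\Big\}}\ \le\ \mathcal R^{\rm ad}\ \le\ C\sqrt{KT\log\kappa}.$$
*In particular, under these assumptions $\mathcal R^{\rm ad}=\Omega(\sqrt{KT\log\kappa/\log\log\kappa})$, and $\mathcal R^{\rm ad}=\Theta(\sqrt{KT\log K})$ whenever $M\ge K^{\log\log K}$.*

*Proof.* Theorem 1 and the classical lower bound give everything except the adaptive lower bound. Let $\Lambda$ be the minimum in the display, and let $L=\lfloor c_0\Lambda\rfloor$ for a small universal $c_0>0$. If $L=0$, the classical bound suffices.

Otherwise take the graph of Lemma 1 with $s=16^L$, so that $\alpha=1/4$ and $\log m_0=O(L\log(2L))$. For small enough $c_0$ we have $m_0\le M^{1/10}$ and $K\ge e^{L/c_0}\ge4\cdot2^{12L}$. Also
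$$2^{23}m_0^2L^3K^3\le2^{23}T^{19/20}(\log T)^3\le T,$$
because $T\ge e^{4/c_0}$. So Theorem 2 applies.

The last two claims follow from $M\ge\kappa$ and the fact that $\log x/\log\log x$ is increasing for $x\ge16$. $\square$

The factor $\log\log M$ enters only through Lemma 1. Given $(\alpha,s,p)$-RS graphs for all $s$, with $\alpha$ fixed and $p\le s^{O(1)}$, the same proof has $\log m_0=O(L)$ and matches the upper bound throughout the range of Theorem 3.

We leave two questions open. The first concerns short horizons. We need $T$ to be polynomially larger than $K$ so that inspecting a withdrawn arm is too expensive, and we do not know the adaptive rate when $T$ is close to $K$. The second concerns the adversary's knowledge. Our rule uses the identities of the good arms, and we do not know whether a rule that is the same for all distributions can force as much regret with as few thresholds.

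## A Omitted Proofs

*Proof of Theorem 1.* Draw each arm's sequence of samples in advance, and let $n$ range over powers of two. Put $D_{i,n}=\sup_j|\hat F_{i,n}(j)-F_i(j)|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(D_{i,n}>x)\le2e^{-2nx^2}$. Hence, for $u\ge0$,
$$\mathbb E(D_{i,n}-u)_+^2\le\int_0^\infty4xe^{-2n(u+x)^2}dx\le\frac{e^{-2nu^2}}{n}.\tag{6}$$
So $Z_i=\sup_n(D_{i,n}-\varsigma(n))_+$ satisfies
$$\mathbb EZ_i^2\le\sum_n\frac{\min\{1,(n/h)^2\}}{n}\le\frac4h.$$

Fix an optimal arm $i^*(j)$ for each threshold $j$. The first $K$ rounds cost at most $K\le\sqrt{KT}$. On a later round, with $n=n^t_{I^t}$, the selection rule bounds the regret by
$$Z_{i^*(c^t)}+D_{I^t,n}+\varsigma(n).$$
Each pair $(i,n)$ is used on at most $n$ rounds. Put $\varepsilon=\sqrt{K/T}$. By (6) and Jensen's inequality, the middle terms have expected sum at most
$$\varepsilon T+K\sum_n\sqrt n\,e^{-n\varepsilon^2}=O(\sqrt{KT}).$$
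Splitting at $n=T/K$, the last terms sum to at most
$$K\sum_{n\le T/K}\sqrt{n\log\frac{\kappa T}{Kn}}+\sqrt{KT\log\kappa}=O\big(\sqrt{KT\log(2\kappa)}\big).$$

For oblivious thresholds, $i^*(c^t)$ is deterministic, so the first terms have expected sum at most $2T/\sqrt h\le2\sqrt{KT}$. For adaptive thresholds, $i^*$ takes at most $\kappa=\min\{K,m\}$ values, so their expected sum is at most
$$T\,\mathbb E\max_jZ_{i^*(j)}\le T\sqrt{4\kappa/h}=2\sqrt{KT}.\qquad\square$$

*Proof of Lemma 4.* Let $w_{i,r}$ be the weight of arm $i$ at the end of phase $r$. We first show that
$$\eta:=\frac1{LK_0}\sum_{r,i}\mathbb E(1-w_{i,r})\le\lambda.\tag{7}$$
Let $\varphi(w)=w-1-\log w\ge0$, and consider the potential $\Phi=\sum_i\varphi(w_i)$, which starts at $0$. Under the null law $\xi$ has conditional mean zero. Multiplying a weight by $1+\xi$ therefore raises $\Phi$ in expectation by $-\mathbb E\log(1+\xi)\le8\Delta^2$. Truncating the weight at $1$ cannot raise $\Phi$.

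Replacing $w$ by $\min\{1,2w\}$ lowers $\Phi$ by at least $(1-w)^2/6$. Indeed, the decrease is $\varphi(w)\ge(1-w)^2/2$ if $w\ge1/2$, and it is $\log2-w\ge1/6$ otherwise. Every $w_{i,r}$ undergoes this operation, if we append one doubling after the last phase. Since $\Phi\ge0$,
$$\sum_{r,i}\mathbb E(1-w_{i,r})^2\le48\Delta^2T_0\le\lambda^2LK_0.$$
Cauchy–Schwarz gives (7).

Now consider the episode at a node $v$ of level $r$. During its rounds, $w_i$ plus the accumulated overflow $\omega$ of arm $i$ is a martingale that starts at a value at most $1$. Thus $w_i$ is a supermartingale, and the expected total overflow of each arm is at most $1$. There are $2Lb_r$ arms below $v$, so the expected number of alarms is at most $(2\lambda/b_r)(2Lb_r)=4\lambda L$.

At least $L$ colors are unretired, and the key shows each leaf with probability at least $\alpha/4=8\lambda$. Each alarm removes at most $b_r$ arms. On every round $t$ of the episode, the expected number of regular arms on the menu is therefore at least $4\lambda Lb_r$. By the supermartingale property,
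$$\mathbb EB^t\ge4\lambda Lb_r-\sum_{i\text{ below }v}\mathbb E(1-w_{i,r}).$$

Divide by $Lb_r$ and average over $t$. The phases have equal length, and each is divided equally among its nodes, so the subtracted term averages to $2\eta\le2\lambda$. Finally, $1/(Lb_r)\le\lambda$ by (2). $\square$

*Proof of Lemma 6.* Call a node *opened* if it is a leaf or its episode has begun. Call it *current* if it is opened and has no opened parent. Let $\Sigma$ consist of $\sigma$, the secrets of the unopened nodes, and the bits of the unopened and current nodes. Then $\Sigma$ determines $J_u$ for every current or unopened $u$.

We show by induction that, under $\mathbb Q$, each addition to the public history $H$ has its null conditional law, and that the following hold between steps:

- **(I)** Given $H$, the variables $\Sigma$ have their prior law, conditioned on the announced values of $\sigma$.
- **(II)** Given $(H,\Sigma)$, the tokens of the current nodes $u$ are independent, with laws $\mu_u$.

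Both hold initially. There are four kinds of step.

*The learner acts.* Its choice is conditionally independent of the hidden variables given $H$, so (I) and (II) are preserved.

*The episode at $v$ begins.* Condition on $(H,\Sigma)$. By (II), rule (3) and induction along the scan, child $u$ is reached with probability $1-\nu_{<u}$, and $Y_v=i$ with probability $\nu(i)$. That is,
$$\mathbb Q(Y_v=i\mid H,\Sigma)=4\mu_v(i)\,\mathbb I[\beta_{u(i)}=1]\,\mathbb I[z_v\text{ covers }\ell(i)],$$
where $u(i)$ is the child of $v$ above $i$.

Obtain $\Sigma'$ from $\Sigma$ by dropping $z_v$ and the bits of the children of $v$. Given $(H,\Sigma')$, the dropped variables are independent and uniform, by (I). They affect neither $\mu_v$ nor the laws of the current tokens outside the subtree of $v$, so $(z_v,Y_v)$ is independent of those tokens. Averaging over the bits gives the hypothesis of Lemma 2(b).

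Hence, given $(H,\Sigma')$, the key has law $\rho$, the token has law $\mu_v$, and the key, the token and the other current tokens are independent. Since $\rho$ does not depend on $\Sigma'$, both (I) and (II) hold with $\Sigma'$ after the key is announced.

*A sample is observed.* For a spare arm or an arm off the menu, the sample has law $P_i^0$ whatever the hidden variables are, and nothing changes. Otherwise condition on $(H,\Sigma)$. The parameter in (5) has mean zero under $\mu_v$, and $P_i^\theta$ is affine in $\theta$, so the sample again has law $P_i^0$.

By Bayes' rule, the token now equals $i$ with probability $\mu_v(i)(1+\xi)$ and equals $\emptyset$ with probability $a$. The probabilities of its other values are unchanged. Discarding moves mass
$$\mu_v(i)(1+\xi)\,\omega/w'=\zeta$$
from $i$ to $\emptyset$. This leaves mass $\lambda(w'-\omega)\mathbb I[i\in J_v]/b_r$ at $i$, which is the updated $\mu_v(i)$.

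If a token remains, the alarm has probability $q$. If none remains, then by (4) it has probability
$$\frac{\zeta+a\big(q-\zeta(1-q)/a\big)}{\zeta+a}=q.$$
So the alarm is independent of the updated token. The laws of the sample and the alarm do not depend on $\Sigma$, and the other current tokens are not involved. Thus (I) and (II) are preserved.

*A phase ends.* By (I), the color $\sigma(r)$ is uniform among those remaining. It is a function of $\Sigma$, so announcing it preserves (I) and (II).

This completes the induction. For the last claim, a regular arm $i$ on the menu has an unretired color. By (I), the event that $\beta_v=0$ and $\sigma(r)=\mathrm{color}(i)$ has conditional probability at least $\frac12\cdot\frac1{2L}$. On this event $i\in J_v$, and (II) gives $Y_v=i$ with probability $\lambda w_i/b_r$. $\square$
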